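# A short proof of exactness for modified lower order penalty functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Bai and Luo smoothed the lower order penalty function for inequality-constrained optimization and stated two theorems on the global minimizers of the smoothed problem. We derive both from one elementary lemma. The functions are assumed to be continuous, and the penalty problem is posed on a compact set containing the nonempty solution set. For a fixed smoothing parameter and all large penalty parameters, the minimizers are optimal if some optimal point is strictly feasible. They are feasible and approximately optimal if the strictly feasible points are dense in the feasible part of the compact set. The proof uses no second-order condition and no exact penalty theorem.

**Keywords** modified penalty function, lower order penalty function, smoothing approximation, strict feasibility

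**2010 Mathematics Subject Classification** 90C30

## 0 Introduction

We are concerned with the global minimizers of

$$
[P]\qquad \min\ f(x)\quad \text{s.t.}\quad g_i(x)\leqslant 0,\ i=1,\ldots,m,\quad x\in\mathbb R^n .
$$

For $k\in(0,1)$ and $q>0$, the lower order penalty function of $[P]$ is

$$
\varphi_{q,k}(x)=f(x)+q\sum_{i=1}^m(\max\{0,g_i(x)\})^k. \tag{0.1}
$$

Its exactness under the second-order sufficient condition was studied in [6]. As (0.1) is usually nonsmooth, Bai and Luo [1] replaced it by a smooth function that also penalizes feasible points at which a constraint is nearly active. Their main result [1, Theorem 1.1] concerns $C^2$ problems with a coercive objective and finitely many global minimizers. It says that if one of these minimizers is strictly feasible, then for large $q$ every global minimizer of the smoothed problem solves $[P]$. A companion result [1, Theorem 1.2] gives feasible approximate solutions when the strictly feasible points are dense.

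Results of this type for the $l_1$ penalty appear in [7]. Feasibility of the minimizers of smoothed penalties was also obtained in [4] under constraint qualifications, and in [5] for convex problems with linear constraints by means of Hoffman's error bound.

Both proofs in [1] rest on the global exactness of (0.1), which is quoted from [6]. That result assumes the second-order sufficient condition at every global minimizer, although the two theorems of [1] do not list this hypothesis. The proof of the companion result also needs an auxiliary inequality for $k$th powers, a rescaling of $q$, and a chain of approximation estimates.

We show that all of these steps can be omitted. At every infeasible point the smoothed penalty is at least a positive constant that does not depend on $q$. This constant excludes the infeasible points whose objective value is not far below the optimum. The others lie in a compact set disjoint from the feasible set, and a large $q$ excludes them. The argument proves both theorems as stated in [1], and it needs neither differentiability nor finiteness of the solution set.

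The ingredients have precedents. Comparison with an unpenalized strictly feasible point occurs in [1, 5]. A gap independent of $q$ appears in the proof of [1, Theorem 1.2], where it is added to the exact penalty. Excluding points whose violation is bounded away from zero is a standard step for exterior penalties (see [2, Chapter 9] and [3, Lemma 3.4]). Our contribution is the observation that these ideas suffice without exactness of (0.1).

Section 1 contains the lemma and the two theorems. Section 2 gives an example to which the theorems apply although (0.1) is never exact.

## 1 Smoothing approximation and global minimizers

Write $G[P]$ for the set of global minimizers of $[P]$ and $f^*$ for the optimal value.

**Assumption 1** The functions $f,g_1,\ldots,g_m$ are continuous, and $G[P]$ is nonempty and contained in a given compact set $X$.

This covers the setting of [1], where $[P]$ is feasible, $f$ is coercive, and $X$ is a closed bounded box containing $G[P]$ in its interior. Put

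$$
g(x)=\max_{1\leqslant i\leqslant m}g_i(x),\qquad S=\{x\in X\mid g(x)\leqslant0\},\qquad S_0=\{x\in X\mid g(x)<0\}.
$$

Fix $k\in(0,1)$ and $\varepsilon>0$. For $q>0$ let $\tau=(\varepsilon/(qm))^{1/k}$. In this notation the smoothing function [1, (1.4)] is

$$
p_{q,\varepsilon,k}(u)=
\begin{cases}
0, & u<-\tau;\\
(k\tau/2)^k\,(1+u/\tau)^2, & -\tau\leqslant u<0;\\
(u+k\tau/2)^k, & u\geqslant0.
\end{cases}\tag{1.1}
$$

The modified penalty problem is

$$
[SP]_k\qquad \min_{x\in X}\ \varphi_{q,\varepsilon,k}(x):=f(x)+q\sum_{i=1}^m p_{q,\varepsilon,k}(g_i(x)).
$$

Its set $G[SP]_k$ of global minimizers is nonempty, by continuity and compactness. The key quantity is

$$
c:=q\,p_{q,\varepsilon,k}(0)=q\left(\frac{k\tau}{2}\right)^k=\left(\frac k2\right)^k\frac{\varepsilon}{m}>0,
$$

which is independent of $q$. Two estimates follow directly from (1.1):

$$
\varphi_{q,\varepsilon,k}(x)\geqslant f(x),\quad\text{with equality if } g(x)\leqslant-\tau; \tag{1.2}
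$$

$$
\varphi_{q,\varepsilon,k}(x)\geqslant f(x)+\max\{c,\ q\,g(x)^k\}\quad\text{if } g(x)\geqslant0. \tag{1.3}
$$

For (1.2), note that $p_{q,\varepsilon,k}$ is nonnegative and vanishes on $(-\infty,-\tau]$. For (1.3), keep only the penalty term of a largest constraint, namely $q(g(x)+k\tau/2)^k$, and drop either summand in the bracket.

**Lemma 1.1** *Let Assumption 1 hold, and let $z\in S_0$ satisfy $f(z)<f^*+c$. Then there is $q^*>0$ such that, for all $q>q^*$, every $\bar x\in G[SP]_k$ satisfies $g(\bar x)<0$ and $f(\bar x)\leqslant f(z)$.*

**Proof** The set

$$
K=\{x\in X\mid f(x)+c\leqslant f(z)\}
$$

is compact, possibly empty, and independent of $q$. On $K$ we have $f<f^*$, and therefore $g>0$. Hence $(f(z)-f)/g^k$ is continuous on $K$ and has an upper bound $M>0$ there. Let

$$
q>q^*:=\max\left\{M,\ \frac{\varepsilon}{m|g(z)|^k}\right\},
$$

and let $\bar x\in G[SP]_k$. Then $g(z)<-\tau$, so (1.2) gives

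$$
f(\bar x)\leqslant\varphi_{q,\varepsilon,k}(\bar x)\leqslant\varphi_{q,\varepsilon,k}(z)=f(z).
$$

If $g(\bar x)\geqslant0$, this inequality and (1.3) yield

$$
c\leqslant f(z)-f(\bar x)\qquad\text{and}\qquad q\,g(\bar x)^k\leqslant f(z)-f(\bar x).
$$

The first says that $\bar x\in K$. The second then gives $q\leqslant M$, a contradiction. ∎

**Theorem 1.1** *Let Assumption 1 hold and let $G[P]\cap S_0\neq\emptyset$. For each $k\in(0,1)$ and $\varepsilon>0$ there is $q^*>0$ such that*

$$
G[SP]_k\subset G[P]\cap S_0\qquad\text{for all } q>q^*.
$$

**Proof** Apply Lemma 1.1 with $z\in G[P]\cap S_0$. For $q>q^*$, every $\bar x\in G[SP]_k$ is strictly feasible and has $f(\bar x)\leqslant f^*$. ∎

As in [1], a point $x\in X$ is called an *$\eta$-approximate global minimizer* of $[P]$ if it is feasible and $|f(x)-f^*|<\eta$.

**Theorem 1.2** *Let Assumption 1 hold and let $\operatorname{cl}(S_0)=S$. For each $k\in(0,1)$ and $\varepsilon>0$ there is $q^*>0$ such that, for all $q>q^*$, every $\bar x\in G[SP]_k$ lies in $S_0$ and satisfies*

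$$
0\leqslant f(\bar x)-f^*<\left(\frac k2\right)^k\frac{\varepsilon}{m}.
$$

*In particular, $\bar x$ is a $(k/2)^k\varepsilon$-approximate global minimizer of $[P]$.*

**Proof** Any point of $G[P]$ is a limit of points of $S_0$, so by continuity some $z\in S_0$ has $f(z)<f^*+c$. For large $q$, Lemma 1.1 gives $\bar x\in S_0$ and $f^*\leqslant f(\bar x)\leqslant f(z)<f^*+c$. ∎

**Remark 1.1** Theorems 1.1 and 1.2 contain the theorems with the same numbers in [1]. They add strict feasibility, and the error bound is smaller by the factor $m$. Strict feasibility also gives a converse. Under the hypotheses of Theorem 1.2, the inclusion $G[SP]_k\subset G[P]$ for all large $q$ forces $G[P]\cap S_0\neq\emptyset$.

**Remark 1.2** The other smoothing function of Bai and Luo [1, (1.3)] is (1.1) with $\varepsilon$ replaced by $(2/k)^k\varepsilon$. Both theorems therefore hold for it as well, with error less than $\varepsilon/m$ in Theorem 1.2.

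## 2 An example

The following problem shows that exactness of (0.1) cannot be deduced from the hypotheses listed in the two theorems of [1].

**Example 2.1** Let $n=m=1$, $X=[-2,2]$, and

$$
f(x)=x(x-1)(x+1)^2,\qquad
g_1(x)=\begin{cases}\operatorname{sgn}(x)\,e^{-1/|x|}, & x\neq0;\\ 0, & x=0.\end{cases}
$$

Both functions are $C^\infty$, and $f$ is coercive. The feasible set is $(-\infty,0]$. On it $f$ is nonnegative and vanishes only at $-1$ and $0$, so $f^*=0$ and $G[P]=\{-1,0\}$. Also $S_0=[-2,0)$, which contains $-1$ and is dense in $S=[-2,0]$. Thus all the listed hypotheses of both theorems of [1] hold.

However, for every $q>0$ and $k\in(0,1)$,

$$
\varphi_{q,k}(x)=-x+O(x^2)+qe^{-k/x}<0\qquad\text{for all small } x>0.
$$

Every global minimizer of $\varphi_{q,k}$ on $X$ is therefore infeasible, and the exactness used in [1] fails. Theorem 1.1 still applies. For fixed $k$ and $\varepsilon$ it gives $G[SP]_k=\{-1\}$ for all large $q$.
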